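# A rational Newton iteration: optimal convergence radius with a damped start, and linear convergence at regular singular roots

Claude

*Autonomous unpublished manuscript*

## Abstract

Saheya, Chen, Sui and Wu proved local quadratic convergence of a Newton-like method with a rank one correction of the Jacobian, assuming a nonsingular root and a Lipschitz Jacobian. We strengthen this theorem in two directions.

First, let $\mu$ be the norm of the inverse Jacobian at the root and $\gamma$ the Lipschitz constant. The method converges from the ball of radius $1/(2\mu\gamma)$, with sharp asymptotic error constant $\mu\gamma$. After $K$ prescribed damped steps the radius is $2^{-1/2^K}/(\mu\gamma)$, which exceeds the sharp radius of Newton's method for every $K\ge1$. If $\gamma$ is known, a damped start reaches the whole open ball of radius $1/(\mu\gamma)$, and no method can guarantee more.

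Second, we treat regular singular roots of any corank, for maps with Lipschitz second derivative. Along regular starting directions that satisfy an angle condition, the unmodified method converges linearly with ratio $\sqrt2-1$, against $1/2$ for Newton's method. The critical angle for this ratio is about $52.6^\circ$ and is sharp. A preconditioned variant needs no angle condition.

**Keywords:** Rational model, Newton-like method, Radius of convergence, Singular root

**Mathematics Subject Classification:** 65H10, 49M15

## Background

Let $F:D\subset\mathbb R^n\to\mathbb R^n$ have a continuous Jacobian $J$, and let $x_*$ be a solution of

$$F(x)=0. \tag{1}$$

All norms are Euclidean. We write $F_k=F(x_k)$, $J_k=J(x_k)$, $J_*=J(x_*)$ and $e_k=x_k-x_*$. Saheya et al. (2016) replaced the linear model of $F$ by the rational model $F_k+J_ks/(1+b_k^{\mathrm T}s)$, where $b_k$ is a horizon vector in the sense of Davidon (1980). The zero of this model is

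$$x_{k+1}=x_k-(J_k+F_kb_k^{\mathrm T})^{-1}F_k. \tag{2}$$

Their main theorem assumes that $J_*$ is nonsingular, with $\|J_*^{-1}\|\le\mu$, and that $J$ is $\gamma$-Lipschitz. It asserts that $\|e_{k+1}\|\le\mu\gamma(1+\gamma/m)\|e_k\|^2$ near $x_*$, where $m$ comes from local bounds $m\|u-v\|\le\|F(u)-F(v)\|\le M\|u-v\|$. The printed proof uses $\gamma$ at a point where these bounds supply $M$. With $M$ restored, both its radius and its constant deteriorate with the condition number $M/m$.

Under the same hypotheses, Newton's method converges from the open ball of radius $2/(3\mu\gamma)$, and this radius is sharp (Rheinboldt 1978; Traub and Woźniakowski 1979). Wang (2000) extended this result to general majorants. Damping is a classical remedy for poor starting points (Bank and Rose 1981; Deuflhard 2004). However, we know of no Newton-type method that has been proved to converge from a larger ball under these hypotheses alone.

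When $J_*$ is singular, Newton's method converges only linearly. At a regular singularity of first order its ratio is $1/2$ (Reddien 1978; Decker and Kelley 1980), and it converges from a starlike domain of density one (Griewank 1980). Schemes designed for such roots can be superlinear (Kelley and Suresh 1983; Griewank 1985; Feng et al. 1993; Lee et al. 2023). Dallas and Pollock (2022) analyse a safeguarded Newton–Anderson method. For iteration (2) we know of no result at singular roots, although Saheya et al. (2016) test it on such problems.

The abstract of Saheya et al. (2026), whose full text we have not seen, announces third order convergence for the scheme of 2016. For the iteration as stated in 2016 this cannot hold, as Example 2 shows.

This paper proves the following.

1. At a nonsingular root, the radius and the error constant of (2) depend only on $\mu\gamma$ (Theorem 1). The order two and the asymptotic constant are sharp under the stated hypotheses.
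2. A damped start that uses no problem constants brings the radius arbitrarily close to $1/(\mu\gamma)$. One that uses $\gamma$ attains it (Theorem 2). Both statements are best possible among deterministic methods (Proposition 1).
3. If $F''$ is Lipschitz, nonsingularity can be replaced by Griewank's regularity condition together with an angle condition, for starting points in suitable cones (Theorem 3). The convergence is then linear, and for large enough angles the ratio is $\sqrt2-1$. This is faster than Newton's method, but slower than the special-purpose superlinear schemes above.

The next section states the algorithms. Section "Convergence analysis" contains the theorems, and section "Examples" examines their sharpness. The last section lists what remains open.

## Rational iteration and its damped start

Suppose that $J_k$ is nonsingular, and put

$$d_k=-J_k^{-1}F_k,\qquad \theta_k=b_k^{\mathrm T}d_k .$$

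Since $\det(J_k+F_kb_k^{\mathrm T})=(1-\theta_k)\det J_k$, the step (2) exists exactly when $\theta_k\ne1$. It then reads

$$x_{k+1}=x_k+\lambda_kd_k,\qquad \lambda_k=\frac1{1-\theta_k}. \tag{3}$$

Thus the horizon vector acts only through a step length, and every damped Newton step has the form (2). Let $s_k=x_{k+1}-x_k$ and $y_k=F_{k+1}-F_k$. Each algorithm below evaluates $F$ and $J$ once per iteration and stops if $F_k=0$.

**Algorithm 1** (Saheya et al. 2016). Use (3) with $b_0=0$ and, for $k\ge1$,

$$b_k=\frac{(1-\beta_k)s_{k-1}}{s_{k-1}^{\mathrm T}s_{k-1}},\qquad \beta_k=\frac{y_{k-1}^{\mathrm T}J_ks_{k-1}}{y_{k-1}^{\mathrm T}y_{k-1}}. \tag{4}$$

**Algorithm 2** (damped start).

*Step 1.* Take steps $x_{k+1}=x_k+\lambda_kd_k$ by one of two rules.

- (A) Fix an integer $K\ge0$ and put $\bar\rho_k=2^{-2^{k-K}}$. Use $\lambda_k=1-\bar\rho_k^{\,2}$ for $k=0,\dots,K-1$.
- (B) Put $h_k=\gamma\|J_k^{-1}\|\|d_k\|$. While $h_k>1/6$, use $\lambda_k=1/(1+h_k)$.

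*Step 2.* Run Algorithm 1 from the point reached.

Rule (A) needs no information about $F$; for $K=1$ it is a single half step. Rule (B) is a damping factor of the classical kind cited above, and it needs $\gamma$.

The number $\beta_k$ in (4) is the least squares solution of $\beta y_{k-1}=J_ks_{k-1}$. Multiplying this equation by $J_k^{-1}$ before solving it costs one more back substitution and gives the following variant.

**Algorithm 3** (preconditioned variant). Proceed as in Algorithm 1, but with $b_0=b_1=0$ and

$$\beta_k=\frac{\tilde y^{\mathrm T}s_{k-1}}{\tilde y^{\mathrm T}\tilde y},\qquad \tilde y=J_k^{-1}y_{k-1}\qquad(k\ge2).$$

## Convergence analysis

### Nonsingular roots

**Assumption 1** The set $D$ is open and convex, $F(x_*)=0$, $J_*$ is nonsingular with $\mu=\|J_*^{-1}\|$, and $\|J(x)-J(y)\|\le\gamma\|x-y\|$ on $D$. The closed ball with centre $x_*$ and radius $\|e_0\|$ lies in $D$.

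We write $\rho_k=\mu\gamma\|e_k\|$.

**Lemma 1** *Let Assumption 1 hold. Let $x\in D$, $e=x-x_*$ and $\rho=\mu\gamma\|e\|<1$. Then $J(x)$ is nonsingular. With $d=-J(x)^{-1}F(x)$ and $e^+=e+d$, we have*

$$\|e^+\|\le\frac\gamma2\|J(x)^{-1}\|\|e\|^2\le\frac{\rho}{2(1-\rho)}\|e\|, \tag{5}$$

$$\|e^+\|\le\rho\|d\|. \tag{6}$$

*Proof* The perturbation lemma gives $\|J(x)^{-1}\|\le\mu/(1-\rho)$. The map $t\mapsto J(x_*+te)$ is Lipschitz, so it is the integral of its derivative $A(t)$, and $\|A(t)\|\le\gamma\|e\|$. Hence

$$J(x)=J_*+\int_0^1A(t)\,dt,\qquad F(x)=J_*e+\int_0^1(1-t)A(t)e\,dt .$$

It follows that $J(x)e^+=J(x)e-F(x)=\int_0^1tA(t)e\,dt$, which gives (5). Substituting the expression for $J(x)$, we also obtain

$$J_*e^+=\int_0^1A(t)(te-e^+)\,dt .$$

By convexity, $\|te-e^+\|\le\max\{\|e^+\|,\|d\|\}$ for $0\le t\le1$. So $\|e^+\|\le\rho\max\{\|e^+\|,\|d\|\}$, and (6) follows because $\rho<1$. □

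Estimate (5) is classical. Estimate (6) is a real, multidimensional analogue of the theorem that a normalized analytic function with $|f''|\le1$ on the unit disc is starlike (Obradović 1997).

**Theorem 1** *Let Assumption 1 hold and let $\rho_0\le1/2$. Then Algorithm 1 is well defined, $\|e_1\|\le\mu\gamma\|e_0\|^2$, and*

$$\|e_{k+1}\|\le\frac{\mu\gamma\,\|e_k\|^2}{1-\frac32\rho_k-\frac12\rho_{k-1}}\le\frac23\|e_k\|,\qquad k\ge1. \tag{7}$$

*In particular, $x_k\to x_*$ Q-quadratically, with asymptotic constant at most $\mu\gamma$.*

*Proof* The first step is a Newton step, so (5) gives $\rho_1\le\rho_0^2\le1/4$. Suppose that $k\ge1$, $\rho_{k-1}\le1/2$ and $0<\rho_k\le1/4$. Write $s=s_{k-1}\neq0$ and $y=y_{k-1}$. From $y=\int_0^1J(x_{k-1}+ts)s\,dt$ we get

$$\|y\|\ge\frac{2-\rho_k-\rho_{k-1}}{2\mu}\|s\|,\qquad \|y-J_ks\|\le\frac\gamma2\|s\|^2 .$$

By (5), $\|d_k\|\le\frac{2-\rho_k}{2(1-\rho_k)}\|e_k\|$. Therefore

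$$|\theta_k|\le\frac{\|y-J_ks\|\,\|d_k\|}{\|y\|\,\|s\|}\le\frac{\rho_k(2-\rho_k)}{2(1-\rho_k)(2-\rho_k-\rho_{k-1})}\le\chi:=\frac{\rho_k}{2-2\rho_k-\rho_{k-1}}\le\frac14 . \tag{8}$$

The third inequality uses $(1-\rho_k)/(2-\rho_k)\le1/2$. So the step exists, and

$$e_{k+1}=\frac{(e_k+d_k)-\theta_ke_k}{1-\theta_k}. \tag{9}$$

By (5), $\|e_k+d_k\|\le\chi\|e_k\|$. Hence $\|e_{k+1}\|\le\frac{2\chi}{1-\chi}\|e_k\|$, which is (7). This also continues the induction. □

For small $\rho_0$ the constant in (7) is below $\mu\gamma(1+\gamma/m)$, so Theorem 1 contains the theorem of Saheya et al. (2016). Algorithm 3 is also locally Q-quadratic under Assumption 1. Indeed, $\tilde y=s_{k-1}+O(\|s_{k-1}\|^2)$ gives $\theta_k=O(\|e_k\|)$, and (9) applies.

**Theorem 2** *Let Assumption 1 hold. Suppose that either*

- *rule* (A) *is used and $\rho_0\le2^{-1/2^K}$, or*
- *rule* (B) *is used and $\rho_0<1$.*

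*Then Algorithm 2 is well defined and the error decreases at every step. Step 1 ends after finitely many iterations at a point with $\rho_k\le1/2$, and from there on the conclusions of Theorem 1 hold.*

*Proof* For a step of length $\lambda\in(0,1)$ from a point with $\rho_k<1$, we have $e_{k+1}=(1-\lambda)e_k+\lambda(e_k+d_k)$. So, by (6),

$$\begin{aligned}\|e_{k+1}\|^2&=(1-\lambda)\|e_k\|^2+\lambda\|e_k+d_k\|^2-\lambda(1-\lambda)\|d_k\|^2\\&\le(1-\lambda)\|e_k\|^2-\lambda(1-\lambda-\rho_k^2)\|d_k\|^2 .\end{aligned} \tag{10}$$

*Rule* (A). If $\rho_k\le\bar\rho_k$, then (10) with $1-\lambda=\bar\rho_k^{\,2}$ gives $\|e_{k+1}\|\le\bar\rho_k\|e_k\|$. Hence $\rho_{k+1}\le\bar\rho_k^{\,2}=\bar\rho_{k+1}$. By induction, $\rho_K\le\bar\rho_K=1/2$.

*Rule* (B). The first inequality in (5) says that $\|e_k+d_k\|\|d_k\|\le\frac12h_k\|e_k\|^2$. Consequently

$$\|d_k\|^2\le\|e_k\|\|d_k\|+\tfrac12h_k\|e_k\|^2\le\tfrac12\|d_k\|^2+\tfrac12(1+h_k)\|e_k\|^2,$$

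that is, $\lambda_k\|d_k\|^2\le\|e_k\|^2$. Also $\|e_k\|\le2\|d_k\|$ by (6). Thus (10) yields

$$\|e_{k+1}\|^2\le\|e_k\|^2-\lambda_k(1-\rho_k^2)\|d_k\|^2\le\Bigl(1-\tfrac14\lambda_k(1-\rho_k^2)\Bigr)\|e_k\|^2 .$$

The iterates therefore stay in the closed ball of radius $\|e_0\|$. On this ball $h_k=O(\|e_k\|)$, so $\lambda_k$ is bounded away from zero and the errors decrease geometrically until $h_k\le1/6$.

At that point $\gamma\|J_k^{-1}\|\|e_k\|\le2h_k\le1/3$. The perturbation lemma gives $\mu\le\frac32\|J_k^{-1}\|$, and hence $\rho_k\le1/2$. □

For $K=1,2,4,7$, rule (A) gives radii greater than $0.70$, $0.84$, $0.95$ and $0.99$ times $1/(\mu\gamma)$. Neither part of Theorem 2 can be improved by changing the method.

**Proposition 1** *Consider the problems that satisfy Assumption 1, with $n=1$.*

(i) *No deterministic method converges to $x_*$ for all problems with $\rho_0\le1$, even if it is given $\mu$ and $\gamma$.*

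(ii) *No deterministic method that sees only $x_0$ and the values of $F$ and $J$ at its own iterates converges to $x_*$ for all problems with $\rho_0<1$.*

*Proof* (i) For $f(x)=(x^2-1)/2$ and $x_0=0$, both roots $\pm1$ have $\mu=\gamma=\rho_0=1$.

(ii) Run such a method on $f_0(x)=1+x$ from $x_0=0$. Its iterates tend to $-1$, so for some $\delta\in(0,1/4)$ none of them lies in $(-4\delta,0)$.

Let $\psi\in C^1(\mathbb R)$ vanish outside $(-4\delta,0)$, with $\psi''=1,-1,1$ on $(-4\delta,-3\delta)$, $(-3\delta,-\delta)$, $(-\delta,0)$ respectively. Put $\gamma=2(1-\delta)/\delta^2$ and $f=f_0-\gamma\psi$. Then $f'$ is $\gamma$-Lipschitz, $f(-\delta)=0$ and $f'(-\delta)=1+\gamma\delta$. So the root $x_*=-\delta$ has $\rho_0=\gamma\delta/(1+\gamma\delta)<1$. The method produces the same iterates for $f$ as for $f_0$, and they do not tend to $x_*$. □

### Singular roots

Let $\mathcal N$ and $\mathcal R$ be the kernel and the range of $J_*$. Let $P$ be the orthogonal projector onto $\mathcal R^\perp$, and let $B=\frac12F''(x_*)$. A vector $a$ is called *regular* if $z\mapsto PB[a,z]$ maps $\mathcal N$ bijectively onto $\mathcal R^\perp$.

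**Assumption 2** $F(x_*)=0$, $F''$ exists and is Lipschitz near $x_*$, $\mathcal N\neq\{0\}$, and $\mathcal N$ contains a regular vector.

This is the regularity condition of Griewank (1980) for singularities of first order. The map $g$ defined next, and the estimates of Lemma 2, are also part of that theory; we include the short proofs.

For regular $a$, define $g(a)\in\mathcal N$ by

$$2PB[a,g(a)]=PB[a,a].$$

If $a\in\mathcal N$, then $g(a)=a/2$. In particular $g(a)\ne a$ for every regular $a$.

Let $\Omega$ be the set of unit vectors $a$ such that both $a$ and $g(a)$ are regular. It is open and contains every regular unit vector of $\mathcal N$. Its complement lies in the zero set of a nonzero polynomial that is homogeneous in $a$, so $\Omega$ has full measure in the sphere. For $a\in\Omega$ put

$$v(a)=\frac{g(a)}{\|g(a)\|},\qquad q(a)=B[v(a),v(a)],\qquad \sigma(a)=\frac{\|Pq(a)\|}{\|q(a)\|}\in(0,1].$$

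Thus $\sigma(a)$ is the sine of the angle between the curvature vector $q(a)$ and $\mathcal R$. It is constant if $\dim\mathcal N=1$. The critical value turns out to be

$$\sigma_c=\sqrt{(3+\sqrt2)/7}\approx\sin52.6^\circ .$$

For the rest of this subsection we take $x_*=0$.

**Lemma 2** *Let Assumption 2 hold and let $S$ be a compact set of regular unit vectors. For $x=ta$ with $a\in S$ and $t>0$ small, $J(x)$ is nonsingular and*

$$\|J(x)^{-1}y\|\le C\bigl(\|y\|+\|Py\|/t\bigr)\quad\text{for all }y. \tag{11}$$

*The Newton point $N=x-J(x)^{-1}F(x)$ satisfies, uniformly in $a\in S$,*

$$N=tg(a)+O(t^2),\qquad N=\tfrac12x+O(\|J_*x\|+t^2),\qquad J_*N=O(t\|J_*x\|+t^3). \tag{12}$$

*Proof* By regularity and compactness,

$$\|z\|\le C\bigl(\|J_*z\|+\|PB[a,z]\|\bigr)\qquad(a\in S,\ z\in\mathbb R^n). \tag{13}$$

Since $J(x)=J_*+2tB[a,\cdot]+O(t^2)$, the bracket is at most $\|J(x)z\|+\|PJ(x)z\|/(2t)+O(t)\|z\|$. This proves (11).

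Next, $J(x)N=J(x)x-F(x)=B[x,x]+O(t^3)$. Hence

$$J(x)(N-tg(a))=t^2\bigl(B[a,a]-2B[a,g(a)]\bigr)+O(t^3),\qquad J(x)(N-\tfrac12x)=-\tfrac12J_*x+O(t^3).$$

The projector $P$ annihilates the leading term on each right-hand side, so (11) gives the first two relations in (12). The third follows from $J_*N=B[x,x-2N]+O(t^3)$. □

We follow the iteration through the quantities

$$t_k=\|x_k\|,\qquad w_k=\frac{J_*x_k}{t_k^2}\in\mathcal R,\qquad q_k=\frac{B[x_k,x_k]}{t_k^2},\qquad r_k=1-\frac{\lambda_k}2 .$$

Let $I=[-0.3,\,0.49]$. If $\theta_k\in I$, then $1/51\le r_k\le8/13$.

**Lemma 3** *Let Assumption 2 hold, let $S$ be as in Lemma 2, and let $L>0$. Suppose that $x_k/t_k\in S$, $\|w_k\|\le L$, $\theta_k\in I$, and $t_k$ is small enough. Then the step* (3) *satisfies*

$$x_{k+1}=r_kx_k+O(t_k^2),\qquad w_{k+1}=\frac{2r_k-1}{r_k^2}\,w_k+O(t_k), \tag{14}$$

*and $J_{k+1}$ is nonsingular. With $W_k=2w_k/(1+r_k)$, formula* (4) *gives*

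$$\theta_{k+1}=\frac{r_k}{2(1+r_k)}\,\frac{(q_k+W_k)^{\mathrm T}q_k}{\|q_k+W_k\|^2}+O(t_k)=\frac{r_k}{4(1+r_k)}\left(1+\frac{\|q_k\|^2-\|W_k\|^2}{\|q_k+W_k\|^2}\right)+O(t_k). \tag{15}$$

*The formula for $\beta_{k+1}$ in Algorithm 3 gives instead*

$$\theta_{k+1}=\frac{r_k}{2(1+r_k)}+O(t_k). \tag{16}$$

*All constants depend only on $F$, $S$ and $L$.*

*Proof* Write $t=t_k$ and $r=r_k$. We have $x_{k+1}=(1-\lambda_k)x_k+\lambda_kN$ and $1-\lambda_k=2r-1$, so (14) follows from (12).

The direction of $x_{k+1}$ is within $O(t)$ of $S$, so Lemma 2 applies to $x_{k+1}$ with a slightly larger compact set. It gives $d_{k+1}=-\frac12rx_k+O(t^2)$. Since $s_k=-(1-r)x_k+O(t^2)$, we obtain

$$\frac{s_k^{\mathrm T}d_{k+1}}{s_k^{\mathrm T}s_k}=\frac r{2(1-r)}+O(t). \tag{17}$$

Taylor expansion, together with $J_*s_k=-2(1-r)t^2w_k+O(t^3)$, gives

$$y_k=-(1-r^2)\,t^2(q_k+W_k)+O(t^3),\qquad y_k-J_{k+1}s_k=-(1-r)^2t^2q_k+O(t^3).$$

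By (13) with $z=a=x_k/t$, the number $\|Pq_k\|$ is bounded away from zero. The same then holds for $\|q_k+W_k\|\ge\|Pq_k\|$. Inserting these expansions and (17) in (4) proves (15).

For Algorithm 3, note that $J_{k+1}x_{k+1}=J_*x_{k+1}+2r^2t^2q_k+O(t^3)$. So the vector

$$y_k-J_{k+1}s_k+\frac{(1-r)^2}{2r^2}J_{k+1}x_{k+1}$$

is $O(t^2)$, and its image under $P$ is $O(t^3)$. By (11),

$$J_{k+1}^{-1}y_k=s_k-\frac{(1-r)^2}{2r^2}x_{k+1}+O(t^2)=\frac{1+r}{2r}s_k+O(t^2).$$

Thus $1-\beta_{k+1}=(1-r)/(1+r)+O(t)$, and (17) gives (16). □

It is convenient to use the variable

$$u_k=\frac1{r_k}-2=\frac{2\theta_k}{1-2\theta_k}.$$

Fix a unit vector $q$. For $w\in\mathcal R$ near $0$, put $\xi=q^{\mathrm T}w$ and $\eta^2=\|w\|^2-\xi^2$. With $q_k=q$ and the error terms omitted, (14) and (15) become the map $T(u,w)=(u',w')$ given by

$$u'=\frac1{(u+2)\,G},\qquad w'=-u(u+2)\,w,\qquad G=1+2\xi+\frac{4\eta^2}{1+(u+2)^{-1}+2\xi}. \tag{18}$$

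It has the fixed point $(u_*,0)$ with $u_*=\sqrt2-1$, and the corresponding value of $r$ is also $\sqrt2-1$. Since $u_*(u_*+2)=1$, the multiplier of $w$ at this point is exactly $-1$. Stability is therefore decided by nonlinear terms.

**Lemma 4** *Put $\zeta=u-u_*-\xi$, and let primes denote images under $T$. Near $(u_*,0)$,*

$$(\zeta'')^2\le\tfrac12\zeta^2+C\|w\|^4,\qquad u''\|w''\|=\frac{u\|w\|}{GG'}, \tag{19}$$

$$GG'=1+4(1+2\sqrt2)\bigl(\eta^2-\sigma_c^2\|w\|^2\bigr)+O\bigl(\|w\||\zeta|+\|w\|^3\bigr). \tag{20}$$

*Proof* From (18), $u'w'=-uw/G$. Applying this twice gives the identity in (19). Next,

$$u(u+2)=1+2\sqrt2(\xi+\zeta)+(\xi+\zeta)^2,\qquad G=1+2\xi+2\sqrt2\,\eta^2+O\bigl(\|w\|^2(\|w\|+|\zeta|)\bigr).$$

Using $u_*^2+2u_*=1$, we find

$$u'=u_*-\xi-u_*^2\zeta+O(\zeta^2+\|w\|^2),\qquad \xi'=-\xi-2\sqrt2\,\xi^2+O\bigl(\|w\||\zeta|+\|w\|^3\bigr).$$

Hence $\zeta'=-u_*^2\zeta+O(\zeta^2+\|w\|^2)$. As $u_*^2<1/4$, this gives the inequality in (19).

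Finally, $\eta'^2=\eta^2+O(\|w\|^2(\|w\|+|\zeta|))$. So, up to the error term in (20),

$$GG'-1=2(\xi+\xi')+4\xi\xi'+4\sqrt2\,\eta^2=4\sqrt2\,\eta^2-4(1+\sqrt2)\,\xi^2 .$$

Now substitute $\xi^2=\|w\|^2-\eta^2$ and use $\sigma_c^2=(1+\sqrt2)/(1+2\sqrt2)$. □

**Theorem 3** *Let Assumption 2 hold and let $S\subset\Omega$ be compact. There is $\varepsilon>0$ such that the following hold for every $x_0=x_*+ta$ with $a\in S$ and $0<t\le\varepsilon$.*

(i) *If $\sigma>1/4$ on $S$, then Algorithm 1 is well defined and $\|e_{k+1}\|\le\frac58\|e_k\|$ for all $k\ge1$.*

(ii) *If $\sigma>\sigma_c$ on $S$, then in addition*

$$\lim_{k\to\infty}\frac{\|e_{k+1}\|}{\|e_k\|}=\sqrt2-1. \tag{21}$$

(iii) *With no condition on $\sigma$, Algorithm 3 is well defined and satisfies* (21).

*Proof* All constants are uniform in $a\in S$, and $\varepsilon$ is reduced finitely many times. We apply Lemmas 2 and 3 with a compact set of regular unit vectors that contains $S$ and a neighbourhood of $v(S)$.

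*Step 1: bounds from the angle.* Suppose that $\|Pq_k\|\ge\|q_k\|/4$. For $W\in\mathcal R$ we then have

$$\|q_k+W\|^2\ge\|q_k\|^2+\|W\|^2-\tfrac{\sqrt{15}}2\|q_k\|\|W\|.$$

By the arithmetic–geometric mean inequality, the right side is at least $\frac14\bigl|\|q_k\|^2-\|W\|^2\bigr|$ and at least $\frac1{16}\|W\|^2$.

Since $r_k\le8/13$, the first bound places the main term of (15) in $[-2/7,\,10/21]$, which lies in the interior of $I$. The second bound controls the product of that term with $\|w_k\|$. So, under the hypotheses of Lemma 3,

$$\theta_{k+1}\in I,\qquad |\theta_{k+1}|\,\|w_k\|\le\|q_k\|+O(t_k). \tag{22}$$

*Step 2: the first iterates.* By (12), $x_1=t_0g(a)+O(t_0^2)$. Hence $t_1$ and $\|s_0\|$ are bounded above and below by positive multiples of $t_0$, and

$$x_1/t_1=v(a)+O(t_0),\qquad \|w_1\|\le C,\qquad \|w_1\|\le C(1+\|w_0\|)t_0 .$$

Moreover $\|d_1\|\le Ct_0$, $\|y_0-J_1s_0\|\le Ct_0^2$ and $\|y_0\|\ge(\|w_0\|-C)t_0^2$. By the first inequality in (8), there is $L_0$ such that $\|w_0\|\ge L_0$ implies $|\theta_1|\le\min\{1/4,\,C/\|w_0\|\}$.

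If instead $\|w_0\|\le L_0$, then Lemma 3 applies with $k=0$ and $\theta_0=0$. Here $q_0=q(a)+O(t_0)$, so (22) gives $\theta_1\in I$.

In both cases $\theta_1\in I$ and $|\theta_1|\|w_1\|=O(t_0)$. Since $2r_1-1=-\lambda_1\theta_1$, (14) gives

$$w_2=O(t_0). \tag{23}$$

*Step 3: proof of* (i). We show by induction that $\theta_k\in I$ and $\|w_k\|\le L$ for all $k\ge1$, where $L$ is chosen below. As long as this holds, (14) gives $t_{k+1}\le\frac58t_k$, and the direction of $x_k$ changes by $O(t_k)$ per step. So $x_k/t_k=v(a)+O(t_0)$ and $q_k=q(a)+O(t_0)$. Thus Lemma 3 and (22) apply, and $\theta_{k+1}\in I$.

By (14), $\|w_{j+1}\|\le C_0|\theta_j|\|w_j\|+O(t_j)$ with the absolute constant $C_0=2\cdot51^2$. Using this twice, with $|\theta_k|\le1$, and then (22), we get

$$\|w_{k+2}\|\le C_0^2|\theta_{k+1}|\|w_k\|+O(t_k)\le C_0^2\|B\|+O(t_k).$$

Choose $L$ larger than $C_0^2\|B\|+1$ and than the bounds for $w_1$ and $w_2$. Then choose $\varepsilon$ so small that the error terms, which depend on $L$, are harmless. This closes the induction.

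*Step 4: proof of* (ii). The directions $x_k/t_k$ converge with error $O(t_k)$. Hence $q_k=q_\infty+O(t_k)$, where $q_\infty=q(a)+O(t_0)$. Multiplying $F$ by a constant does not change the iterates, so we may assume $\|q_\infty\|=1$. Define $T$ with $q=q_\infty$. Whenever $w_k$ is near $0$, Lemma 3 gives

$$(u_{k+1},w_{k+1})=T(u_k,w_k)+O(t_k). \tag{24}$$

By (23), for each fixed $k\ge2$ we have $w_k=O(t_0)$ and $u_{k+1}=1/(2+u_k)+O(t_0)$. The map $u\mapsto1/(2+u)$ is a contraction of $[-3/8,\infty)$, and this interval contains $u_2$. So, given any neighbourhood of $(u_*,0)$, there is a fixed index $j$ such that $(u_j,w_j)$ lies in it once $\varepsilon$ is small.

For $w\in\mathcal R$ we have $\eta^2\ge\|Pq_\infty\|^2\|w\|^2$, and $\|Pq_\infty\|$ exceeds $\sigma_c$ by a fixed amount. Consider

$$V=u\|w\|+\zeta^2 .$$

Near $(u_*,0)$ this function is Lipschitz and vanishes only at $(u_*,0)$. By Lemma 4 there is $c>0$ such that, in a small neighbourhood of this point,

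$$V''\le V-2c\|w\|^3+C\|w\|^2|\zeta|+C\|w\|^4-\tfrac12\zeta^2\le V-c\|w\|^3-\tfrac14\zeta^2 .$$

Together with (24), this gives

$$V_{k+2}\le V_k-c\|w_k\|^3-\tfrac14\zeta_k^2+Ct_k .$$

Since $\sum t_k=O(t_0)$, the points with indices $j,j+2,\dots$ never leave the neighbourhood, provided that $V_j$ and $\varepsilon$ are small. Along these indices $\sum(\|w_k\|^3+\zeta_k^2)<\infty$, so $(u_k,w_k)\to(u_*,0)$. By (24) the same holds along the remaining indices. Thus $r_k\to\sqrt2-1$, and (14) gives (21).

*Step 5: proof of* (iii). The bounds on $x_1$ and $w_1$ in Step 2 do not involve $\sigma$, and now $u_1=0$. As long as $\|w_k\|\le L$, (16) gives $u_{k+1}=1/(2+u_k)+O(t_k)$.

It follows, for small $\varepsilon$, that $\theta_k\in I$, $t_{k+1}\le\frac58t_k$, $x_k/t_k=v(a)+O(t_0)$ and $|u_k-u_*|\le C(5/8)^k$, with $C$ independent of $L$. The product $\prod_k\max\{1,|u_k(u_k+2)|\}$ is therefore bounded by a constant $C_1$ independent of $L$. By (14),

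$$\|w_{k+1}\|\le C_1\bigl(\|w_1\|+O(t_0)\bigr).$$

So the bound $\|w_k\|\le L$ persists if $L$ is large and $\varepsilon$ is small. Hence $u_k\to u_*$, which gives (21). □

## Examples

All the examples below are worked out analytically.

### Scalar equations

**Example 1** (Sharpness of Theorem 1). Let $f(x)=x-x|x|/2$, so that $x_*=0$ and $\mu=\gamma=1$. The Newton point of $x$ is $-x|x|/(2(1-|x|))$. Start from a small $x_0\neq0$; then $x_0x_1<0$.

Suppose that $x_{k-1}x_k<0$. Since $x_k=O(x_{k-1}^2)$, we have

$$1-\beta_k=-\tfrac12|x_{k-1}|\bigl(1+O(|x_{k-1}|)\bigr),\qquad \frac{d_k}{s_{k-1}}=-\frac{|x_k|}{|x_{k-1}|}\bigl(1+O(|x_{k-1}|)\bigr).$$

So $\theta_k=\frac12|x_k|(1+O(|x_{k-1}|))$, and (9) gives $x_{k+1}=-x_k|x_k|(1+O(|x_{k-1}|))$. The signs keep alternating, and $|x_{k+1}|/x_k^2\to\mu\gamma$. Neither the order nor the asymptotic constant in Theorem 1 can be improved under Assumption 1.

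**Example 2** (The order is less than three for a polynomial). For $f(x)=x^2-1$, Algorithm 1 reads

$$x_{k+1}=\frac{x_{k-1}x_k^2+2x_k+x_{k-1}}{x_k^2+2x_{k-1}x_k+1},\qquad k\ge1.$$

With $\omega_k=(x_k-1)/(x_k+1)$, this becomes $\omega_{k+1}=\omega_k^2\omega_{k-1}$, and $\omega_1=\omega_0^2$. For $x_0>0$, $x_0\ne1$, the order is therefore exactly $1+\sqrt2$. This is the value familiar for scalar iterations with one point of memory (Traub 1964).

### Systems of equations

**Example 3** (Powell's singular function; Moré et al. 1981). Let

$$F(x)=\bigl(x_1+10x_2,\ \sqrt5(x_3-x_4),\ (x_2-2x_3)^2,\ \sqrt{10}(x_1-x_4)^2\bigr).$$

Here $\dim\mathcal N=2$, and $\Omega$ consists of the unit vectors with $(a_2-2a_3)(a_1-a_4)\ne0$. Since $B$ takes its values in $\mathcal R^\perp$, we have $\sigma\equiv1$, and Theorem 3(ii) applies.

Asymptotically, Algorithm 1 needs $\log2/\log(1+\sqrt2)\approx0.79$ times as many iterations as Newton's method. This is consistent with the counts of 9 against 11, and 11 against 13, that Saheya et al. (2016, Table 4) report for this problem and its extension.

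**Example 4** (The role of the angle). For $0<\sigma<1$, let

$$F(\tau,z)=\bigl(\sigma\tau^2,\ z+z^2+\sqrt{1-\sigma^2}\,\tau^2\bigr).$$

Then $\Omega=\{a:a_1\ne0\}$, $q(a)=q=(\sigma,\sqrt{1-\sigma^2})$ and $\sigma(a)=\sigma$.

**Proposition 2** *Apply Algorithm 1 to this map.*

(i) *If $1/4<\sigma<\sigma_c$, then* (21) *fails for almost every starting point covered by Theorem 3*(i).

(ii) *If $\sigma<1/11$, then every open cone around the null direction $(1,0)$ contains starting points, arbitrarily near the root, for which $J_1+F_1b_1^{\mathrm T}$ is singular.*

*Proof* (i) The Newton direction is $\bigl(-\tau/2,\,-(z+z^2)/(1+2z)\bigr)$, so

$$z_{k+1}=z_k\Bigl(1-\lambda_k+\frac{\lambda_kz_k}{1+2z_k}\Bigr). \tag{25}$$

Each $z_k$ is a rational function of $x_0$, and we claim that it is not identically zero. Take $x_0=(\tau,\tau^3)$ and let $\tau\to0$. Then $z_1\ne0$, and by Lemma 3 each $\theta_j$ with $j\ge1$ has a positive limit. So (25) gives $z_k\ne0$ for small $\tau$. Hence, for almost every $x_0$, no $z_k$ vanishes.

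Fix such an $x_0$, and suppose that (21) holds. Then $r_k\to\sqrt2-1$, and (15) shows that $W_k^{\mathrm T}(q+W_k)\to0$. By (14), $W_{k+1}+W_k\to0$. Adding the first relation for $k$ and for $k+1$ gives $W_k\to0$. So $(u_k,w_k)\to(u_*,0)$.

By (25), the error in the recursion for $w_k$ is now a relative one:

$$\|w_{k+1}\|=u_k(u_k+2)\|w_k\|\bigl(1+O(t_k)\bigr).$$

Also $\eta^2=\sigma^2\|w\|^2$ on $\mathcal R$, and $\sigma<\sigma_c$. Lemma 4 and (24) therefore give, for large $k$,

$$\log(u_{k+2}\|w_{k+2}\|)\ge\log(u_k\|w_k\|)+c\|w_k\|^2-C\zeta_k^2-Ct_k,$$

$$\zeta_{k+2}^2\le\tfrac12\zeta_k^2+C\|w_k\|^4+Ct_k .$$

Thus $U_k=\log(u_k\|w_k\|)-2C\zeta_k^2$ satisfies $U_{k+2}\ge U_k-O(t_k)$ for large $k$. It is therefore bounded below, which contradicts $w_k\to0$.

(ii) Take $x_0=(\tau,\,-\frac34\nu\tau^2)$ with $0\le\nu\le1$. Then $W_0=(0,-\nu)+O(\tau)$ and $r_0=1/2$, so (15) gives

$$\theta_1=\frac1{12}\Bigl(1+\frac{1-\nu^2}{1+\nu^2-2\nu\sqrt{1-\sigma^2}}\Bigr)+O(\tau).$$

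The main term equals $1/6$ at $\nu=0$. At $\nu^2=(1-\sigma)/(1+\sigma)$ it equals $(1+1/\sigma)/12>1$. By continuity, for every small $\tau>0$ some $\nu$ gives $\theta_1=1$. □

## Conclusion

At a nonsingular root with a Lipschitz Jacobian, the rational Newton iteration is quadratic on a ball that depends only on $\mu\gamma$. A damped start enlarges this ball beyond that of Newton's method, up to the limit $1/(\mu\gamma)$ that no method can pass.

At a regular singular root, the unmodified iteration converges from suitable cones when $\sigma>1/4$, and it has the ratio $\sqrt2-1$ when $\sigma>\sigma_c$. The threshold $\sigma_c$ cannot be lowered. Preconditioning the formula for $\beta_k$ removes the angle condition.

Three questions remain open. We have not determined the exact radius of Algorithm 1 without a damped start. We do not know whether Theorem 3(i) holds for $1/11\le\sigma\le1/4$. We also do not know the exact rate of Algorithm 1 for $1/4<\sigma\le\sigma_c$.
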